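\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\numberwithin{equation}{section}
\newtheorem{Thm}{Proposition}
\newtheorem{Lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}

\title{Sharp Worst-Case Limits For Anomaly Categorisation In Autocorrelated Gaussian Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a strongly autocorrelated series, a few point anomalies can imitate a collective anomaly. We determine how far this can go for stationary Gaussian series, with no condition on the smoothness or dynamic range of their positive spectral densities. Suppose that altering a fraction $\rho$ of the observations turns the spectral density $f$ into $g$. Then, outside a fraction $\rho$ of the frequencies, the positive part of $\log(g/f)$ integrates to at most $(2+o(1))\rho\log(1/\rho)$ as $\rho\to0$. Neither the exceptional fraction nor the constant $2$ can be reduced. For ARMA series with known bounds on the order, the roots and the rate $\epsilon$ of point anomalies, we obtain a spectral estimator and a sequential detector, both based on exhaustive search. With long windows, the detector identifies collective anomalies in the spectrum above a signal strength of $(8+o(1))\epsilon\log(1/\epsilon)$, and no rule attains a smaller constant for all ARMA models. Finally, altering a vanishing fraction $\rho$ of an AR($p$) series into another AR($p$) series has a uniformly vanishing effect on the log-spectrum, in $L^1$, if and only if $p\rho^2\to0$.
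\end{abstract}

\section{Introduction}

A monitoring system that meets unusual data must decide whether a few readings are wrong or the process itself has changed. In the terminology of \citet{capa}, it must tell point anomalies from collective anomalies. The SCAPA procedure of \citet{scapa} makes this decision in real time, while learning the typical behaviour from the same contaminated stream. Its theory covers independent observations. Dependence is handled by inflating the penalties according to a robust estimate of the lag-one autocorrelation, which equals $0.974$ in their machine temperature example. The corresponding AR(1) spectral density has a maximum about $5{,}800$ times its minimum.

A large dynamic range changes the problem. As \citet{kmt} stressed, outliers too small to be seen in a plot can swamp the low parts of a spectrum. Errors must therefore be measured in relative terms. This raises a basic question: when the autocorrelation is unrestricted, how much of the spectrum can point anomalies forge?

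Work on robust time series analysis gives partial answers. One outlier enters $p+1$ residuals of an AR($p$) fit, so methods that need a majority of clean residuals tolerate a fraction of order $1/p$ \citep[Chapter 8]{mmy}. \citet{mg} estimate one autocovariance at a time, with a breakdown point of $25\%$; see also \citet{ll}. Small errors in the autocovariances do not, however, give small relative errors in the spectrum. \citet{bjkk} give an efficient estimator for autoregressions, with guarantees that depend on the order and on the extremes of the spectral density. In related settings, \citet{tang} study sequential detection of a change in mean under contamination, and \citet{ddklp} determine the optimal regression error when coordinates of isotropic Gaussian covariates are corrupted. We know of no earlier sharp bound on the relative distortion of a spectrum that is free of both the order and the dynamic range.

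Our main result is such a bound. For stationary Gaussian series, a fraction $\rho$ of point anomalies can raise the spectrum without limit on a fraction $\rho$ of the frequencies, and on no more. On the remaining frequencies, the largest possible integrated increase in the log-spectrum is $(2+o(1))\rho\log(1/\rho)$. The first effect comes from the values of the anomalies and the second from their positions. For ARMA series we deduce the worst-case contamination error in learning the spectrum, and the exact leading constant of the worst-case threshold for sequential categorisation. We also show that autoregressions lose identifiability at order $p\asymp\rho^{-2}$, far beyond the order $\rho^{-1}$ at which every residual can be spoiled.

The upper bound is a frequency-by-frequency counterpart of the continuity of entropy in Ornstein's distance, which for finite alphabets follows from Fano's inequality \citep{shields}. Its exceptional set reflects the link between bandwidth and information dimension \citep{gk}. The lower bound uses the idea, familiar from sparse regression codes \citep{vjt}, that the position of each non-zero entry carries about $\log(1/\rho)$ nats.

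The results have a definite scope. Sharpness is in the worst case over spectra. The procedures establish what is statistically attainable and are not computationally practical. The collective anomalies considered change the variance or the autocorrelation, and the mean is treated as a nuisance parameter.

Section \ref{sec:back} sets out the model and the measure of signal strength. Section \ref{sec:seq} describes the estimator and the sequential rule. Section \ref{sec:theory} states the results, which are proved in the supplementary material.

\section{Background}\label{sec:back}

Integrals over frequency, and the measure $|E|$ of a set of frequencies, refer to the uniform probability measure on $(-\pi,\pi]$. A \emph{spectral density} is an even, integrable, almost everywhere positive function $f$. The associated covariance matrix of $m$ consecutive observations is $\Sigma_m(f)=(\int e^{i(s-t)\omega}f)_{s,t\le m}$. We write $C$ and $c$ for positive universal constants and $\log_+=\max(\log,0)$.

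We observe $y_1,y_2,\ldots$, which agree with a latent series $X_1,X_2,\ldots$ except at point anomalies. For a window length $m$ and a rate $0<\epsilon<1/2$, the point anomalies are \emph{admissible} if any $m$ consecutive times contain at most $\epsilon m$ of them. Their positions and values are otherwise arbitrary and may depend on the whole latent series.

Typically $X$ is stationary Gaussian, with unknown mean and spectral density $f$. This holds during the burn-in period $1,\ldots,m$, which may contain point anomalies. A collective anomaly is a later stretch of at least $m$ times on which $X$ has the law of a stationary Gaussian series with spectral density $g$ and any mean.

The cost of imitating one spectrum from another is measured by the distance of \citet{orn},
\[
\bar d(f,g)=\liminf_{m\to\infty}\ \inf\ \frac1m\,\E\,\#\{t\le m:X_t\ne Y_t\}.
\]
The infimum is over all couplings of stationary Gaussian series $X$ and $Y$ with spectral densities $f$ and $g$ and arbitrary means. The pair need not be jointly Gaussian.

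To measure signal strength, we discard the fraction $\rho$ of frequencies at which $g/f$ is largest:
\begin{equation}\label{eq:D}
D_\rho(f,g)=\min_{|E|\le\rho}\int_{E^c}\log_+\frac gf=\int_0^\infty\big(|\{g>e^hf\}|-\rho\big)_+\,dh .
\end{equation}
The signal strength is $\Delta_\rho(f,g)=\max\{D_\rho(f,g),D_\rho(g,f)\}$. For example, multiplying the variance by $a$ has strength $(1-\rho)|\log a|$. Taking the union of two discarded sets gives
\begin{equation}\label{eq:tri}
\Delta_{\rho+\rho'}(f,g)\le\Delta_\rho(f,\tilde f)+\Delta_{\rho'}(\tilde f,g).
\end{equation}
Our bounds are expressed through
\[
\Psi(\rho)=\rho\big\{2\log(e/\rho)+\log\log(e/\rho)+4\big\},\qquad\Psi(0)=0.
\]
This function is increasing and concave on $[0,1]$, and $\Psi(\rho)\sim2\rho\log(1/\rho)$ as $\rho\to0$.

For the finite sample results we use the ARMA class $\F(p,\delta)$, where $p\ge1$ and $0<\delta\le1/2$. It consists of the densities
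\[
f(\omega)=\sigma^2\prod_{j=1}^p\frac{|1-b_je^{i\omega}|^2}{|1-a_je^{i\omega}|^2},\qquad\sigma>0,\quad|a_j|,|b_j|\le1-\delta,
\]
where each of the lists $(a_j)$ and $(b_j)$ is closed under conjugation. The margin $\delta$ will enter only through a logarithm in the sampling error. One may thus take $\delta=1/m$, which allows a dynamic range exceeding $m^{2p}$.

\section{Sequential Detection And Categorisation}\label{sec:seq}

Three things are needed: a comparison of two spectra that withstands point anomalies, a way of learning the typical spectrum, and a stopping rule. We take them in that order. The inputs are $m,\epsilon,p,\delta$ and a penalty $\lambda>0$.

\subsection{Separating Two Spectra}\label{sec:sep}

Given $f$ and $g$, let $\nu_1\ge\cdots\ge\nu_m$ be the eigenvalues of $\Sigma_m(f)^{-1}\Sigma_m(g)$, and let $d$ of them exceed one. The corresponding generalised eigenvectors form the rows of a $d\times m$ matrix $J$ with
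\[
J\Sigma_m(f)J^\top=I,\qquad J\Sigma_m(g)J^\top=\operatorname{diag}(\nu_1,\ldots,\nu_d).
\]
For $\beta>0$ define
\[
A(f,g)=\Big\{x\in\R^m:\ \min_\mu\|J(x-\mu\one)\|^2\le d+2\sqrt{d\beta}+2\beta\Big\}.
\]
For an integer $1\le k\le m$, let $A^+(f,g)$ consist of the vectors that differ from some member of $A(f,g)$ in fewer than $k$ entries. Data from $f$ usually lie in $A(f,g)$. If $g$ is sufficiently far above $f$, data from $g$ usually lie outside $A^+(f,g)$.

\subsection{Learning The Typical Spectrum}

We combine these comparisons over a grid, in the manner of minimum distance and test-based estimation \citep{dl,birge}. Let $\mathcal G$ contain those members of $\F(p,\delta)$ for which $\log\sigma^2$ is a multiple of $1/(2m)$, and the real and imaginary parts of all $a_j$ and $b_j$ are multiples of $\delta/(24pm)$. Set
\[
k=\lfloor2\epsilon m\rfloor+1,\qquad\beta=\lambda+\log(6m)+4p\log(49pm/\delta).
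\]
For $f,g\in\mathcal G$, write $f\prec g$ when
\[
D_{2\epsilon+7p/m}(f,g)>\Psi(k/m)+10\sqrt{\beta/m}.
\]
The windows that are typical of $f\in\mathcal G$ are
\[
\mathcal T(f)=\bigcap_{g:\,f\prec g}A(f,g)\ \setminus\bigcup_{g:\,g\prec f}A^+(g,f).
\]
The spectra that are plausible for an observed window $y$ are
\[
\mathcal P(y)=\{f\in\mathcal G:\ y\text{ differs from a member of }\mathcal T(f)\text{ in at most }\epsilon m\text{ entries}\}.
\]
The estimator $\hat f$ is the first member of $\mathcal P(y_{1:m})$ in a fixed enumeration of $\mathcal G$. It is arbitrary if that set is empty.

\subsection{The Sequential Rule}\label{sec:rule}

A collective anomaly is declared at time $t>m$ if
\[
\mathcal P(y_{1:m})\cap\mathcal P(y_{(t-m+1):t})=\emptyset .
\]
Otherwise one spectrum explains both the burn-in period and the current window, and any discrepancy is attributed to point anomalies. The rule depends on $2m$ stored observations, however long the stream.

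\section{Theory}\label{sec:theory}

\subsection{Imitation Of Collective Anomalies By Point Anomalies}

Our first result holds for all spectral densities. In particular it allows long memory, zeros and discontinuities.

\begin{Thm}\label{P:fano}
Let $f$ and $g$ be spectral densities and $0<\rho<1$. If $\bar d(f,g)\le\rho$, then
\[
\Delta_\rho(f,g)\le\Psi(\rho).
\]
\end{Thm}

\textbf{Proof:} Section \ref{pf:fano}.

The next result shows that both the trimming level and the leading constant are exact.

\begin{Thm}\label{P:sharp}
(a) For any $0\le\rho'<\rho<1$, the strength $\Delta_{\rho'}(f,g)$ is unbounded over pairs of autoregressive spectral densities with $\bar d(f,g)\le\rho$.

(b) As $\rho\to0$,
\[
\sup\{\Delta_\rho(f,g):\ \bar d(f,g)\le\rho\}=(2+o(1))\,\rho\log(1/\rho).
\]
This remains true if the supremum is restricted to moving averages of finite order.
\end{Thm}

\textbf{Proof:} Section \ref{pf:sharp}.

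Two latent series that yield the same observations differ at a rate of at most $2\epsilon$. By Proposition \ref{P:fano} and \eqref{eq:D}, spectra with $\bar d(f,g)\le2\epsilon$ satisfy
\[
\big|\{|\log(g/f)|>h\}\big|\le4\epsilon+2\Psi(2\epsilon)/h\qquad\text{for all }h>0 .
\]
For every $\epsilon<1/4$ they therefore agree, up to a bounded factor, on a positive share of the frequencies. This fails at $\epsilon=1/4$. Reversing the sign of every other observation turns $f(\omega)$ into $f(\omega+\pi)$, and for $f=|1-e^{i\omega}/2|^{-2p}$ the log-ratio of the two diverges almost everywhere as $p\to\infty$. The value of $25\%$ found by \citet{mg} for one autocovariance thus also governs the whole spectrum on a relative scale.

\subsection{Estimation Of The Typical Spectrum}

In the next two propositions we put
\[
r_m=C_0\sqrt{\frac{\lambda+p\log(m/\delta)}{m}},
\]
where $C_0$ is a sufficiently large universal constant. The upper bounds assume that $r_m\le1$.

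\begin{Thm}\label{P:est}
(a) Let $f\in\F(p,\delta)$. With probability at least $1-e^{-\lambda}$, simultaneously for all admissible point anomalies,
\[
\Delta_{2\epsilon+7p/m}(f,\hat f)\le\Psi(2\epsilon)+r_m
\]
and
\begin{equation}\label{eq:loss}
\int\min\big\{1,|\log(\hat f/f)|\big\}\le4\epsilon+2\Psi(2\epsilon)+3r_m .
\end{equation}

(b) For every sufficiently small $\epsilon$ there are $p$ and $\delta$ such that the following holds for all large $m$. For any estimator based on $y_{1:m}$, there are $f\in\F(p,\delta)$ and admissible point anomalies for which the left side of \eqref{eq:loss} is at least $\epsilon\log(1/\epsilon)/3$ with probability at least $1/3$.
\end{Thm}

\textbf{Proof:} Section \ref{pf:est}.

The contamination term involves neither the order nor the roots, and its worst-case size is of order $\epsilon\log(1/\epsilon)$. For the covariance of independent Gaussian observations the corresponding term is of order $\epsilon$ \citep{cgr}. The extra logarithm is therefore a cost of dependence.

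\subsection{Average Run Length And Detection Threshold}

As in \citet{scapa}, the penalty $\lambda$ controls the average run length (ARL) to a false alarm.

\begin{Thm}\label{P:det}
In (a) and (b), let $f,g\in\F(p,\delta)$, let the point anomalies be admissible, and use the rule of Section \ref{sec:rule}.

(a) If there is no collective anomaly, the probability of an alarm by time $n$ is at most $ne^{-\lambda}$. Hence $ARL\ge e^\lambda/2$.

(b) A collective anomaly with
\[
\Delta_{4\epsilon+14p/m}(f,g)>2\Psi(2\epsilon)+2r_m
\]
is declared at its $m$th observation with probability at least $1-2e^{-\lambda}$.

(c) For every $\eta\in(0,1)$ and all sufficiently small $\epsilon$, there are $p$, $\delta$ and $f,g\in\F(p,\delta)$ with
\[
\Delta_{5\epsilon}(f,g)\ge(8-\eta)\,\epsilon\log(1/\epsilon)
\]
and the following property. Take any sequence of rules, indexed by $m$, whose probability of a false alarm by time $2m$ tends to zero uniformly over $\F(p,\delta)$ and admissible point anomalies. Let the burn-in period have density $f$, and let an independent collective anomaly with density $g$ occupy times $m+1,\ldots,2m$. Then, for some admissible point anomalies, the probability of an alarm by time $2m$ tends to zero.
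\end{Thm}

\textbf{Proof:} Section \ref{pf:det}.

To compare the three parts, fix $\epsilon$, $p$ and $\delta$, take $\lambda=\sqrt m$, and let $m\to\infty$. The probability of a false alarm by time $2m$ vanishes, and every anomaly with $\Delta_{5\epsilon}(f,g)>2\Psi(2\epsilon)$ is detected with probability tending to one. Since $2\Psi(2\epsilon)\sim8\epsilon\log(1/\epsilon)$, part (c) shows that $8$ is the smallest constant that works for all ARMA models.

\subsection{Autoregressions Of High Order}

Residuals of an autoregression are standardised by the innovation variance, which equals $\exp\int\log f$. This quantity depends on every frequency, so the discarded set cannot be ignored. The last result bounds the untrimmed distortion. It concerns the laws of the series rather than a finite sample, and it needs no margin between the roots and the unit circle.

\begin{Thm}\label{P:ar}
There is a universal $\rho_0>0$ such that the following hold for $0<\rho\le\rho_0$.

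(a) If $f$ is the spectral density of a stationary AR($p$) series, $g$ is any spectral density, and $\bar d(f,g)\le\rho$, then
\[
\int\log_+(g/f)\le C\big\{\rho\log(1/\rho)+p\rho^2\big\}.
\]

(b) If $p\ge C\rho^{-1}\log(1/\rho)$, there are AR($p$) spectral densities $f\le g$ with $\bar d(f,g)\le\rho$ and $\int\log(g/f)\ge cp\rho^2$.
\end{Thm}

\textbf{Proof:} Section \ref{pf:ar}.

When both series are AR($p$), part (a) applies in both directions. In the range of part (b), the largest possible values of $\int|\log(g/f)|$ and of the log-ratio of innovation variances are then both of exact order $p\rho^2$. As $\rho\to0$, each tends to zero if and only if $p\rho^2\to0$.

\clearpage
\section{Supplementary Material}

\subsection{Auxiliary Results}

\begin{Lem}\label{L:ball}
Let $B=\{z\in\R^d:\|z\|^2\le d+2\sqrt{d\beta}+2\beta\}$. A standard Gaussian vector lies in $B$ with probability at least $1-e^{-\beta}$. Let $Z\sim N(0,\Lambda)$, where $\Lambda$ has eigenvalues $\nu_1\ge\cdots\ge\nu_d>0$, and let $V_1,\ldots,V_N$ be subspaces of dimension at most $k<d$. Then, for $0<s<1$,
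\[
\Pp\Big(Z\in\bigcup_l(B+V_l)\Big)\le e^{-\beta}+\frac{N}{(1-s)^{k/2}}\exp\Big\{-\frac s2\Big(\sum_{i>k}\log\nu_i-4\sqrt{d\beta}-2\beta\Big)\Big\}.
\]
\end{Lem}

\begin{proof}
By Lemma 1 of \citet{lm}, each of the events $\chi^2_d>d+2\sqrt{d\beta}+2\beta$ and $\chi^2_d<d-2\sqrt{d\beta}$ has probability at most $e^{-\beta}$. This gives the first claim. Write $Z=\Lambda^{1/2}\xi$. At a cost of $e^{-\beta}$ we may restrict attention to the event $\|\xi\|^2\ge d-2\sqrt{d\beta}$.

Fix $l$. Let $U$ have $d-k$ orthonormal rows, all orthogonal to $V_l$. Put $\Gamma=U\Lambda U^\top$ and $\zeta=\Gamma^{-1/2}U\Lambda^{1/2}\xi$. The matrix multiplying $\xi$ has orthonormal rows. So $\zeta$ is standard Gaussian, and $Q=\|\xi\|^2-\|\zeta\|^2$ is an independent $\chi^2_k$ variable.

If $Z\in B+V_l$, then $\zeta^\top\Gamma\zeta=\|UZ\|^2\le d+2\sqrt{d\beta}+2\beta$. Together with the bound on $\|\xi\|^2$, this yields
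\[
\zeta^\top(\Gamma-I)\zeta-Q\le a,\qquad a=4\sqrt{d\beta}+2\beta .
\]
By Markov's inequality, this event has probability at most
\[
e^{sa/2}\,\E e^{sQ/2}\,\E e^{-s\zeta^\top(\Gamma-I)\zeta/2}=e^{sa/2}(1-s)^{-k/2}\det\{(1-s)I+s\Gamma\}^{-1/2}.
\]
Since $1-s+sx\ge x^s$, the determinant is at least $(\det\Gamma)^s$. Cauchy interlacing gives $\det\Gamma\ge\prod_{i>k}\nu_i$. Now sum over $l$.
\end{proof}

The next two lemmas use the notation of Section \ref{sec:sep}. We write $\Pp_f$ for the law of a window with spectral density $f$ and any mean.

\begin{Lem}\label{L:sep}
Let $0<\beta\le m$ and $1\le k\le m$. Then $\Pp_f(A(f,g))\ge1-e^{-\beta}$. Moreover $\Pp_g(A^+(f,g))\le2e^{-\beta}$ whenever
\begin{equation}\label{eq:sep}
\sum_{i>k}\log_+\nu_i>m\Psi(k/m)+10\sqrt{m\beta}.
\end{equation}
\end{Lem}

\begin{proof}
Both sets are invariant under adding multiples of $\one$, so take the means to be zero. The first claim follows from Lemma \ref{L:ball}. Condition \eqref{eq:sep} implies $d>k$.

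For a set $T$ of $k-1$ times, let $V_T$ be the span of $J\one$ and the columns of $J$ indexed by $T$. If $x\in A^+(f,g)$, then $Jx\in B+V_T$ for some $T$. There are at most $e^{kL}$ such sets, where $L=\log(em/k)\ge1$.

Apply Lemma \ref{L:ball} with $s=1-1/(2L)$. Its second term is at most $e^{-\beta}$ once
\[
\sum_{i>k}\log_+\nu_i\ge4\sqrt{m\beta}+2\beta+\{2kL+k\log(2L)+2\beta\}/s .
\]
We have $1/s\le1+1/L\le2$ and $\{2L+\log(2L)\}(1+1/L)\le2L+\log L+4$. The right side is therefore at most $m\Psi(k/m)+4\sqrt{m\beta}+6\beta$, and $\beta\le\sqrt{m\beta}$.
\end{proof}

\begin{Lem}\label{L:count}
Let $a>0$. For any spectral densities $f$ and $g$,
\[
\liminf_{m\to\infty}m^{-1}\#\{i:\nu_i>a\}\ge|\{g>af\}| .
\]
If $f,g\in\F(p,\delta)$, then $\#\{i:\nu_i>a\}\ge m|\{g>af\}|-6p$ for every $m$.
\end{Lem}

\begin{proof}
By Sylvester's law of inertia, $\#\{i:\nu_i>a\}$ is the number of positive eigenvalues of $\Sigma_m(g-af)$. Szeg\H{o}'s theorem for integrable symbols \citep{tz} states that, for real $\psi\in L^1$, the empirical eigenvalue distribution of $\Sigma_m(\psi)$ converges weakly to the law of $\psi(\omega)$ with $\omega$ uniform. Applied to the open set $(0,\infty)$, it gives the first claim.

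For the second we may assume $m>6p$. Let $A_f$ and $A_g$ be the two autoregressive polynomials. Then $\psi=|A_fA_g|^2(g-af)$ is a trigonometric polynomial of degree at most $2p$. Let $R$ be a complex polynomial of degree less than $m-2p$. The Hermitian form of $\Sigma_m(g-af)$ at the coefficient vector of $A_fA_gR$ equals $\int|R|^2\psi$. The integrand has degree less than $m$, so the integral equals its average over the $m$th roots of unity.

Suppose that $\psi>0$ at $N$ of these roots. The polynomials $R$ that vanish at the other $m-N$ roots form a space of dimension at least $N-2p$, on which the form is positive definite. Finally, $\{\psi>0\}$ consists of at most $4p$ arcs, so $N\ge m|\{g>af\}|-4p$.
\end{proof}

We pass from counts to sums through the identity
\begin{equation}\label{eq:layer}
\sum_{i>k}\log_+\nu_i=\int_0^\infty\big(\#\{i:\nu_i>e^h\}-k\big)_+\,dh .
\end{equation}

\subsection{Proofs}

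\subsubsection{Proof of Proposition \ref{P:fano}}\label{pf:fano}

Fix $\rho'\in(\rho,1)$, and take $k=\lfloor\rho'm\rfloor+1$ and $\beta=\sqrt m$. By Markov's inequality, along a sequence $m\to\infty$ there are couplings under which $X_{1:m}$ and $Y_{1:m}$ differ in fewer than $k$ entries with probability at least $1-\rho/\rho'-o(1)$.

If \eqref{eq:sep} held, Lemma \ref{L:sep} would give $X_{1:m}\in A(f,g)$ and $Y_{1:m}\notin A^+(f,g)$ with probability at least $1-3e^{-\beta}$. On that event the windows differ in at least $k$ entries. Hence \eqref{eq:sep} fails for all large $m$ in the sequence.

Divide by $m$ and use \eqref{eq:layer}, Lemma \ref{L:count} and Fatou's lemma. This gives $D_{\rho'}(f,g)\le\Psi(\rho')$. Letting $\rho'\downarrow\rho$, monotone convergence in \eqref{eq:D} gives $D_\rho(f,g)\le\Psi(\rho)$. The same holds with $f$ and $g$ exchanged. \qed

\subsubsection{Proof of Proposition \ref{P:sharp}}\label{pf:sharp}

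For two laws on $\R^n$, let $W_H$ be the least expected number of differing entries over all couplings. It is a metric. Each part of the proposition rests on its own construction.

\begin{Lem}\label{L:hole}
Let $1\le l<M$ and $q\ge1$ be integers, $\alpha=\pi l/M$ and $0<\eta\le1$. With $T_{2q}$ the Chebyshev polynomial of degree $2q$, put
\[
P(\omega)=T_{2q}\Big(\frac{\cos(\omega/2)}{\cos(\alpha/2)}\Big),\qquad g=\frac1{1+P^2},\qquad f=\frac1{1+P^2+\eta P^4}.
\]
Then $f\le g$ are AR($4q$) spectral densities, $g/f\ge\eta P^2/2$ for $|\omega|<\alpha$, and
\[
\bar d(f,g)\le\frac lM+\frac{3\eta}{2\kappa}.
\]
Here $\kappa>0$ depends only on $l$ and $M$, and $\kappa=1/M$ when $l=1$.
\end{Lem}

\begin{proof}
The function $P$ is an even trigonometric polynomial of degree $q$. So $f$ and $g$ are autoregressive of order at most $4q$, by the Fej\'er--Riesz theorem. On the arc $|\omega|<\alpha$ we have $P>1$, and so $g/f=1+\eta P^4/(1+P^2)\ge\eta P^2/2$. Off the arc $|P|\le1$, and so $f,g\ge1/3$. Everywhere, $0\le g-f=\eta P^4fg\le\eta$.

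Let $S$ be the set of times whose residue modulo $M$ lies in $\{l,\ldots,M-1\}$. For a vector $v$ supported on $S$, write $\hat v(\omega)=\sum_tv_te^{it\omega}$. Then
\[
\hat v(\omega+2\pi j/M)=\sum_{r=l}^{M-1}e^{2\pi ijr/M}\sum_{t\equiv r}v_te^{it\omega},\qquad j=0,\ldots,M-1 .
\]
For almost every $\omega$, exactly $M-l$ of these $M$ frequencies lie off the arc. The values at those frequencies determine the inner sums through one of finitely many invertible Vandermonde systems. Integrating over $\omega$ gives
\[
\int_{|\omega|\ge\alpha}|\hat v|^2\ge\kappa\|v\|^2 .
\]
If $l=1$, the $M$ values sum to zero, and Cauchy--Schwarz gives $\kappa=1/M$. The covariance matrices of the two series on $S\cap[1,n]$ thus have all eigenvalues at least $\kappa/3$. Their difference has Frobenius norm at most $\eta\sqrt n$.

We now show that covariance matrices $\Sigma,\Sigma'\succeq aI$ of dimension at most $n$ satisfy
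\begin{equation}\label{eq:marton}
W_H\big(N(0,\Sigma),N(0,\Sigma')\big)\le\sqrt n\,\|\Sigma'-\Sigma\|_F/(2a).
\end{equation}
The inequality of \citet{marton} states that $W_H(P_1,P_0)\le\{n\,\mathrm{KL}(P_1\|P_0)/2\}^{1/2}$ for any product law $P_0$; see \citet[Chapter 8]{blm}. Put $H=(\Sigma'-\Sigma)/N$, with $N$ so large that $\|H\|_{\rm op}\le a/2$. Since $x-\log(1+x)\le x^2$ for $|x|\le1/2$, the divergence of $N(0,aI+H)$ from $N(0,aI)$ is at most $\|H\|_F^2/(2a^2)$. Their distance is therefore at most $\sqrt n\|H\|_F/(2a)$. Adding the same independent $N(0,\Sigma+jH-aI)$ vector to both sides of a coupling creates no new disagreement. Summing over $j=0,\ldots,N-1$ proves \eqref{eq:marton}.

Couple the two series on $S$ by \eqref{eq:marton}, and draw the other entries from their conditional laws. This gives the stated bound.
\end{proof}

\emph{Part (a).} Choose $l/M\in(\rho',\rho)$, and then $\eta$ so small that $\bar d(f,g)\le\rho$ for every $q$. As $q\to\infty$, the ratio $g/f$ diverges throughout an arc of measure $l/M>\rho'$. Hence $D_{\rho'}(f,g)\to\infty$ by \eqref{eq:D}.

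The second construction hides all but a scattered set of frequencies behind a strong common noise. The variance on that set can then be changed cheaply, by intervening only at times when the filtered series is unusually large.

\begin{Lem}\label{L:family}
Let $0<\eta<1$. For every sufficiently small $w>0$ there is an even trigonometric polynomial $b\ge0$ such that the moving average densities $f_\theta=e^\theta+b$, $0\le\theta\le1$, have the following properties.

(i) $\log(f_1/f_0)\ge1-\eta$ on a set of measure at least $(1-\eta)w$.

(ii) For any $\theta$ and $\theta'$, the centred series with densities $f_\theta$ and $f_{\theta'}$ can be coupled to agree outside a random set of times. Almost surely, this set has a limiting frequency of at most
\[
\big(|\theta-\theta'|+\eta\big)\frac{w}{2\log(1/w)} .
\]
\end{Lem}

\begin{proof}
\emph{Step 1: a scattered set of frequencies.} Divide $[0,\pi]$ into $M$ equal intervals. Place each, together with its mirror image, in a set $\Omega$ independently with probability $w$. Let $c_j$ be the Fourier coefficients of the indicator of $\Omega$. Then $c_j-w1\{j=0\}$ is a sum of $M$ independent centred terms, each bounded by $\min(1/M,1/|j|)$. Its fourth moment is at most $3M^2\min(M^{-4},j^{-4})$, and these bounds sum over $j$ to $O(1/M)$. We can therefore fix a symmetric finite union of arcs $\Omega$ with
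\begin{equation}\label{eq:four}
\big||\Omega|-w\big|\le\eta w/10,\qquad\sum_jc_j^4\le2|\Omega|^4 .
\end{equation}

\emph{Step 2: the common noise.} Take a smooth even function $\chi$ that equals one off $\Omega$ and vanishes on a set $\Omega_0\subset\Omega$ of measure at least $(1-\eta)w$. Its Fourier partial sum $\chi_q$ of degree $q$ converges uniformly, faster than any power of $q$. Put $b=q^{20}\chi_q^2$. Then $b\to0$ uniformly on $\Omega_0$, which proves (i) for large $q$. Also $b\ge q^{20}/4$ off $\Omega$ for large $q$. From now on $w$ and $\Omega$ are fixed, $n=q^2$, and $o(\cdot)$ refers to $q\to\infty$.

\emph{Step 3: reduction to a circle.} Let $\xi\sim N(0,I_n)$. Let $R$ be an independent centred Gaussian vector whose covariance is circulant with eigenvalues $b(2\pi j/n)$, and put $X^\theta=e^{\theta/2}\xi+R$. Since $b$ has degree at most $2q$, the first $n-2q$ entries of $X^\theta$ have covariance $\Sigma_{n-2q}(f_\theta)$. In the stationary series, blocks of this length separated by gaps of $2q$ times are independent. Couple the blocks independently and fill the gaps from their conditional laws. By the strong law, the gaps and the disagreements within blocks have a limiting frequency of at most
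\begin{equation}\label{eq:blocks}
\{W_H(X^\theta,X^{\theta'})+2q\}/n .
\end{equation}

Kantorovich--Rubinstein duality holds for lower semicontinuous metrics \citep[Theorem 1.14]{villani}. So $W_H(X^\theta,X^{\theta'})$ is the supremum of $\E F(X^{\theta'})-\E F(X^\theta)$ over measurable $F:\R^n\to[0,n]$ that change by at most one when a single entry changes. Fix such an $F$. All bounds below are uniform in $F$ and $\theta$.

\emph{Step 4: only the frequencies in $\Omega$ matter.} Let $\Pi$ be the real circulant projection onto the Fourier frequencies in $\Omega$. Its diagonal entries have a common value $w_n\to|\Omega|$. The function $G(x)=\E F(x+R)$ also changes by at most one when a single entry changes. If $\Pi v=0$, Pinsker's inequality bounds the total variation distance between $R+v$ and $R$ by $n^{-5}\|v\|$. Hence
\begin{equation}\label{eq:flat}
|G(x+v)-G(x)|\le n^{-4}\|v\|\qquad\text{whenever }\Pi v=0 .
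\end{equation}
With $G_\theta(x)=G(e^{\theta/2}\Pi x)$, it follows that $\E F(X^\theta)=\E G_\theta(\xi)+o(1)$.

Let $e_t$ be the $t$th coordinate vector, $u_t=\Pi e_t/\sqrt{w_n}$ and $z_t=u_t^\top\xi$. The $u_t$ are unit vectors with $w_n\sum_tu_tu_t^\top=\Pi$. Differentiating the Gaussian density on the range of $\Pi$ gives
\begin{equation}\label{eq:deriv}
\frac{d}{d\theta}\E G_\theta(\xi)=\frac{w_n}2\,\E\Big[G_\theta(\xi)\sum_t(z_t^2-1)\Big].
\end{equation}
Let $\xi^{(t)}=\xi+(z_t'-z_t)u_t$, where $z_t'$ is an independent standard normal variable. This vector has the law of $\xi$ and is independent of $z_t$. Since $u_t$ is a multiple of $e_t$ plus a vector in the kernel of $\Pi$, \eqref{eq:flat} gives
\begin{equation}\label{eq:jump}
|G_\theta(\xi)-G_\theta(\xi^{(t)})|\le1+2n^{-4}w_n^{-1/2}|z_t-z_t'| .
\end{equation}

\emph{Step 5: a variance bound.} We claim that, for large $q$,
\begin{equation}\label{eq:var}
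\Var G_\theta(\xi)\le\frac{w_n}2\sum_t\E\{G_\theta(\xi)-G_\theta(\xi^{(t)})\}^2\le nw .
\end{equation}
The second inequality follows from \eqref{eq:jump}. The first is a form of the spectral gap of the Gaussian Gibbs sampler \citep{amit}, and can be seen as follows. Half the $t$th expectation equals $\langle G_\theta,(I-E_t)G_\theta\rangle$, where $E_t$ averages over $z_t$. On the $j$th Wiener chaos over the range of $\Pi$, the operator $E_t$ acts as $(I-u_tu_t^\top)^{\otimes j}$. For $j\ge1$,
\[
I-(I-u_tu_t^\top)^{\otimes j}\succeq u_tu_t^\top\otimes I^{\otimes(j-1)} .
\]
After multiplication by $w_n$, the right sides sum over $t$ to the identity. This proves the claim.

\emph{Step 6: replacing squares by rare events.} Put $\alpha=w\log(1/w)$, and define $\tau$ by $\Pp(|z_1|>\tau)=\alpha$. Decompose
\[
1\{|z|>\tau\}-\alpha=\gamma(z^2-1)+\varphi(z),
\]
where $\varphi$ involves only even Hermite polynomials of degree at least four. Then $\E\varphi(z_1)^2\le\alpha$. Integration by parts and Mills' inequality give $\gamma=\tau e^{-\tau^2/2}/\sqrt{2\pi}\ge\alpha\tau^2/2$. By \eqref{eq:jump},
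\begin{equation}\label{eq:rare}
\big|\E[G_\theta(\xi)(1\{|z_t|>\tau\}-\alpha)]\big|=\big|\E[\{G_\theta(\xi)-G_\theta(\xi^{(t)})\}1\{|z_t|>\tau\}]\big|\le\alpha+o(1).
\end{equation}

The sum $\sum_s\Pi_{st}^4$ equals $n^{-3}$ times the number of quadruples of Fourier frequencies in $\Omega$ that add to zero modulo $2\pi$. This is a Riemann sum, and it converges to $\sum_jc_j^4$. As $u_s^\top u_t=\Pi_{st}/w_n$, \eqref{eq:four} gives $\sum_s(u_s^\top u_t)^4\le3$ for large $q$. By Mehler's formula,
\begin{equation}\label{eq:rest}
\Var\sum_t\varphi(z_t)\le\alpha\sum_{s,t}(u_s^\top u_t)^4\le3\alpha n .
\end{equation}

Substitute the decomposition into \eqref{eq:deriv}. Bound the indicator terms by \eqref{eq:rare}, and the $\varphi$ terms by Cauchy--Schwarz with \eqref{eq:var} and \eqref{eq:rest}. The result is
\[
\frac1n\Big|\frac d{d\theta}\E G_\theta(\xi)\Big|\le\frac{w_n}{2\gamma}\big\{\alpha+\sqrt{3w\alpha}+o(1)\big\}\le\frac{|\Omega|}{\tau^2}\Big\{1+\sqrt{\frac3{\log(1/w)}}\Big\}+o(1).
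\]
Now $\tau^2\sim2\log(1/w)$ as $w\to0$. For small $w$ and then large $q$, the right side is at most $(1+\eta/2)w/\{2\log(1/w)\}$. Integrating over $\theta$ and using \eqref{eq:blocks} proves (ii).
\end{proof}

\emph{Part (b).} The upper bound is Proposition \ref{P:fano}. For the lower bound, fix a small $\eta$ and apply Lemma \ref{L:family} with $w=2(1-2\eta)\rho\log(1/\rho)$. Since $\log(1/w)\sim\log(1/\rho)$, property (ii) and bounded convergence give $\bar d(f_0,f_1)\le\rho$ for small $\rho$. Property (i) gives
\[
D_\rho(f_0,f_1)\ge(1-\eta)\{(1-\eta)w-\rho\}.
\]
Let $\rho\to0$ and then $\eta\to0$. \qed

\subsubsection{Proof of Proposition \ref{P:est}}\label{pf:est}

\emph{Part (a).} For large $C_0$, the condition $r_m\le1$ implies $p\le m$ and $\beta\le m$. By Lemma \ref{L:count} and \eqref{eq:layer}, any pair in $\mathcal G$ satisfies
\[
\sum_{i>k}\log_+\nu_i\ge mD_{(k+6p)/m}(f,g)\ge mD_{2\epsilon+7p/m}(f,g).
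\]
Thus $f\prec g$ implies \eqref{eq:sep}.

Up to scale, $\mathcal G$ has at most $N=(49pm/\delta)^{4p}$ members. Fix $f^*\in\mathcal G$ and one such shape $g_0$, and let $g=\sigma^2g_0$ vary. The generalised eigenspaces of the pair do not depend on $\sigma$. Hence $A(f^*,g)$ depends on $\sigma$ only through $d$, and at most $m$ different sets arise with $f^*\prec g$. For each value of $d$, the sets $A^+(g,f^*)$ increase with $\sigma$. Those with $g\prec f^*$ therefore form at most $m$ nested families, and by Lemma \ref{L:sep} the union of each family has $\Pp_{f^*}$-probability at most $2e^{-\beta}$. Consequently
\[
\Pp_{f^*}\big(\mathcal T(f^*)^c\big)\le3mNe^{-\beta}=e^{-\lambda}/2 .
\]

Now let $f\in\F(p,\delta)$. Round the real and imaginary parts of all $a_j$ and $b_j$ towards zero onto the grid. This preserves conjugacy and the bound on the moduli. It changes $\log f$ by at most $2p\cdot2\sqrt2/(24pm)<1/(4m)$. Next raise $\log\sigma^2$ to a grid value, by an amount between $1/(4m)$ and $3/(4m)$. We obtain $f^*\in\mathcal G$ with $f\le f^*\le e^{1/m}f$. The covariance matrices are ordered in the same way, so $d\Pp_f/d\Pp_{f^*}\le\sqrt e<2$ when the means agree. Hence
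\begin{equation}\label{eq:typ}
\Pp_f\big(\mathcal T(f^*)\big)\ge1-e^{-\lambda}.
\end{equation}

Suppose that $X_{1:m}\in\mathcal T(f^*)$ and that $y$ differs from it in at most $\epsilon m$ entries. Then $f^*\in\mathcal P(y)$. For any $\tilde f\in\mathcal P(y)$, some $x\in\mathcal T(\tilde f)$ differs from $X_{1:m}$ in fewer than $k$ entries. If $f^*\prec\tilde f$, then $X_{1:m}\in A(f^*,\tilde f)$ and so $x\in A^+(f^*,\tilde f)$. This contradicts $x\in\mathcal T(\tilde f)$. The relation $\tilde f\prec f^*$ is excluded in the same way. Therefore, for all $\tilde f\in\mathcal P(y)$,
\begin{equation}\label{eq:plaus}
\Delta_{2\epsilon+7p/m}(f,\tilde f)\le\Psi(k/m)+10\sqrt{\beta/m}+1/m\le\Psi(2\epsilon)+r_m .
\end{equation}
The last step uses $\Psi(k/m)\le\Psi(2\epsilon)+\Psi(1/m)$. To deduce \eqref{eq:loss}, bound the integrand by one on the two discarded sets and use $14p/m\le r_m$.

\emph{Part (b).} Apply Lemma \ref{L:family} with $\eta=1/10$ and $w=\epsilon\log(1/\epsilon)$. The densities $f_0$ and $f_1$ are strictly positive trigonometric polynomials, so both lie in some $\F(p,\delta)$. For small $\epsilon$ the frequency in (ii) is less than $\epsilon$. With probability tending to one, a clean window from $f_1$ is thus an admissible contamination of the coupled window from $f_0$.

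The loss in \eqref{eq:loss} is a metric, in which $f_0$ and $f_1$ are at least $0.81w$ apart. Any estimate computed from this window is therefore at distance at least $w/3$ from one of them. One of these two events has probability at least $1/2$, and the claim follows. \qed

\subsubsection{Proof of Proposition \ref{P:det}}\label{pf:det}

\emph{Part (a).} At most $n$ windows end by time $n$, including the burn-in period. By \eqref{eq:typ}, all the latent windows lie in $\mathcal T(f^*)$ with probability at least $1-ne^{-\lambda}$. Then $f^*$ is plausible for every observed window, and no alarm is raised. Hence $ARL\ge\sum_{n\ge0}(1-ne^{-\lambda})_+\ge e^\lambda/2$.

\emph{Part (b).} With probability at least $1-2e^{-\lambda}$, the bound \eqref{eq:plaus} holds for $f$ on the burn-in period and for $g$ on the first $m$ observations of the anomaly. If some $\tilde f$ were plausible for both windows, \eqref{eq:tri} would give $\Delta_{4\epsilon+14p/m}(f,g)\le2\Psi(2\epsilon)+2r_m$, contrary to assumption.

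\emph{Part (c).} Apply Lemma \ref{L:family} with $w=(8-\eta/2)\epsilon\log(1/\epsilon)$ and with $\eta'=\eta/100$ in place of $\eta$. Set $f=f_0$ and $g=f_1$. Choose $p$ and $\delta$ so that $\F(p,\delta)$ contains the moving averages $f_0$, $f_{1/2}$ and $f_1$. For small $\epsilon$,
\[
\Delta_{5\epsilon}(f,g)\ge(1-\eta')\{(1-\eta')w-5\epsilon\}\ge(8-\eta)\epsilon\log(1/\epsilon),\qquad\frac{(1/2+\eta')w}{2\log(1/w)}<2\epsilon .
\]

On times $1,\ldots,m$, couple $f_0$ with $f_{1/2}$ as in (ii). Independently, on times $m+1,\ldots,2m$, couple $f_1$ with $f_{1/2}$. Let $X$ consist of the $f_0$ piece followed by the $f_1$ piece. Let $X'$ consist of the two $f_{1/2}$ pieces, with the last $p$ entries of the first redrawn from their conditional law, under $f_{1/2}$, given all other entries. As this series is $p$-dependent, $X'$ is stationary with density $f_{1/2}$.

By (ii), with probability tending to one, every $m$ consecutive times in $[1,2m]$ contain at most $2\epsilon m-2$ disagreements between $X$ and $X'$. On this event, let $y$ follow $X$ and $X'$ alternately at successive disagreements. Then $y$ is an admissible contamination of both. Off this event, insert no point anomalies. The observed series in the two scenarios thus coincide with probability tending to one. An alarm under $X'$ is a false alarm, so the probability of an alarm under $X$ also tends to zero. \qed

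\subsubsection{Proof of Proposition \ref{P:ar}}\label{pf:ar}

We need an estimate of Remez type.

\begin{Lem}\label{L:remez}
Let $K$ be a trigonometric polynomial of degree at most $j$, with $0\le K\le1$ and $\int K\ge1-w$ for some $w\le1/8$. Then $\int\log(1/K)\le C(w+jw^2)$.
\end{Lem}

\begin{proof}
Where $K\ge1/2$ we have $\log(1/K)\le2(1-K)$, which contributes at most $2w$. The open set $S=\{K<1/2\}$ has measure at most $2w\le1/4$. Consider the maximal dyadic arcs $I$ with $|S\cap I|>|I|/4$. They cover $S$ and have total measure at most $8w$. By maximality $|S\cap I|\le|I|/2$, so each contains a point $\omega_0$ with $K(\omega_0)\ge1/2$.

Let $r=2\pi|I|$. The maximum principle gives $|K(z)|\le e^{j|\operatorname{Im}z|}$ for complex $z$. So $u=2jr-\log|K|$ is non-negative on the disc of radius $2r$ about $\omega_0$. By the Poisson--Jensen formula, $u$ is the sum of a non-negative harmonic function and of Green functions with poles at the zeros of $K$.

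Each summand $v$ satisfies $\int_Iv\le C|I|v(\omega_0)$. This is Harnack's inequality unless $v$ has a pole $z$ within $3r/2$ of $\omega_0$. In that case it follows from $v(\omega_0)\ge\log(4/3)$ and $v(\omega)\le\log(4r/|\omega-z|)$. Hence
\[
\int_I\log(1/K)\le C|I|u(\omega_0)\le C'|I|(j|I|+1),
\]
and summing over the arcs completes the proof.
\end{proof}

\emph{Part (a).} Put $L=\log(e/\rho)$, $j=p+\lceil1/\rho\rceil$, $n=j+p\le2j$ and $k=\lfloor6\rho j\rfloor+1\le7\rho j$. Cut a long, nearly optimal coupling into windows of length $n$. In one of them the expected number of disagreements is at most $3\rho n/2$. With probability at least $1/2$, this window has fewer than $k$ disagreements.

Let $A$ be a real polynomial of degree at most $p$ with $|A|^2f=1$. Centre the two windows and filter them by $A$. This gives vectors in $\R^j$ with covariances $I$ and $\Sigma_j(g/f)$. Let $v_1,\ldots,v_j$ be orthonormal eigenvectors of the latter, in decreasing order of eigenvalue, and let $d$ eigenvalues exceed $e^L$. We claim that $d\le C_1\rho j$ for a universal $C_1$.

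This is clear if $d\le k$, so suppose that $d>k$. Project both filtered vectors onto $v_1,\ldots,v_d$. As in Lemma \ref{L:sep}, when there are fewer than $k$ disagreements, the difference of the projections lies in one of at most $(en/k)^k\le e^{kL}$ subspaces of dimension at most $k$. Apply Lemma \ref{L:ball} with $\beta=2$ and $s=1/2$. The event considered there has probability at least $1/2-e^{-2}>2e^{-2}$, so the second term of its bound exceeds $e^{-2}$. Taking logarithms,
\[
(d-k)L\le4kL+2k\log2+4\sqrt{2d}+12 .
\]
As $L\ge1$, this implies $d\le Ck$ and proves the claim.

Now define $K=j^{-1}\sum_{i>d}|\hat v_i|^2$, where $\hat v(\omega)=\sum_tv_te^{it\omega}$. The sum over all $i$ of $|\hat v_i|^2$ is identically $j$. Therefore
\[
0\le K\le1,\qquad\int K=1-d/j\ge1-C_1\rho,\qquad\int Kg/f\le e^L .
\]
Let $E$ be a set of measure $\rho$ on which $g/f$ is largest. On $E$ we use $\log_+(g/f)\le\log(1+Kg/f)+\log(1/K)$. For small $\rho_0$, Proposition \ref{P:fano}, Jensen's inequality and Lemma \ref{L:remez} give
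\[
\int\log_+(g/f)\le\Psi(\rho)+\rho\log(1+e^L/\rho)+C(\rho+j\rho^2).
\]
Since $j\rho^2\le p\rho^2+2\rho$, part (a) follows.

\emph{Part (b).} Apply Lemma \ref{L:hole} with $l=1$, $M=\lceil2/\rho\rceil$, $\eta=1/(2M^2)$ and $q=\lfloor p/4\rfloor$. Then $\bar d(f,g)\le7/(4M)\le\rho$. For $|\omega|\le\pi/(2M)$, the argument of $T_{2q}$ is at least $1+c/M^2$, and hence $P\ge e^{c'q/M}/2$. Since $g\ge f$ everywhere,
\[
\int\log(g/f)\ge\frac1{2M}\Big\{\frac{2c'q}M-\log(16M^2)\Big\}.
\]
This is at least $cp\rho^2$ when $p\ge C\rho^{-1}\log(1/\rho)$. \qed

\end{document}
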